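# On the Length of Local Search for a Fractional Formulation of the Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasundaram and Butenko expressed the independence number of a graph as the maximum of a sum of fractions, and applied local search in the binary neighborhood to this function. We ask how long such a search can last. Over unweighted graphs on $n$ vertices, the longest sequence of improving moves is shown to have length $\exp\big((2+o(1))\,n\log\log n/\log n\big)$. If the search always takes the first improving vertex in a fixed order, it makes at least $2^{c\sqrt n}$ moves for a suitable graph, order and starting point. If it always takes a best move, it stops in polynomial time.

**Key words:** Caro–Wei bound, Local search, Maximum independent set, Polynomial fractional programming, Unit fractions

## 1. Introduction

Continuous formulations of the maximum independent set problem, beginning with that of Motzkin and Straus (1965), supply objective functions for local search. Balasundaram and Butenko (2005, 2006) studied the formulation
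$$\alpha(G)=\max_{x\in[0,1]^n}f(x),\qquad f(x)=\sum_{i\in V}\frac{x_i}{1+\sum_{j\in N(i)}x_j}.\tag{1}$$
At a binary vector, $f$ is the Caro–Wei bound (Wei, 1981) of the corresponding induced subgraph. They described local maxima of (1), introduced a modified formulation without spurious local maxima, and ran a first-improvement local search on both. Formulation (1) gave the better values more often. Mahdavi Pajouh et al. (2013) carried out a related study for a quadratic formulation. The number of moves that the search on (1) can make does not seem to have been considered.

For weighted problems, exponentially long searches are well known (Johnson et al., 1988; Schäffer and Yannakakis, 1991; Papp, 2007), even on very sparse instances (Michel and Scott, 2023; Kaznatcheev and Volgering, 2026). These constructions depend on exponentially large weights in the input. Unweighted problems normally have a polynomially bounded integer objective, so that every search is short; see the discussion in (Kobayashi et al., 2025). Formulation (1) falls under neither heading. Its input has no weights and its values lie in $[0,n]$, but they are not integers. We know of no earlier superpolynomial lower bound for it, and of no upper bound of the form $2^{o(n)}$.

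We prove that the longest sequence of improving moves on $n$ vertices has length
$$\exp\left((2+o(1))\,\frac{n\log\log n}{\log n}\right).$$
The lower bound here allows any improving move to be chosen at each step. For first improvement with a fixed scanning order we obtain the weaker lower bound $2^{c\sqrt n}$. In contrast, best improvement needs only polynomially many moves, and every search on the modified formulation stops within $2n$ moves.

The closest earlier work is in number theory. Bleicher and Erdős (1975, 1976) and Bettin et al. (2025) estimated the number of subsums of $\sum_{i\le n}1/i$. We use their device of separating the denominators that have a large prime factor. In our setting denominators may repeat, which changes the order of growth. We also adapt the method of Martin (2000) and Croot (2001) for clearing prime powers from a denominator. The use of two registers that are rewritten in turn follows Krentel (1990) and Schäffer and Yannakakis (1991).

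Section 2 fixes the notation and Section 3 gives the upper bound. Section 4 contains three arithmetic lemmas, which lead to the matching lower bound in Section 5. Section 6 treats the two standard rules for choosing a move, and Section 7 treats the modified formulation.

## 2. Definitions and Notations

Graphs are simple and undirected, $N(v)$ is the neighborhood of $v$, and logarithms are natural. We identify a binary vector with its support $S\subseteq V$. The *load* of $v\in S$ is $\ell_S(v)=1+|N(v)\cap S|$, so that
$$f(S)=\sum_{v\in S}\frac1{\ell_S(v)}.$$
A *move* adds or deletes one vertex. An *ascent* is a sequence of moves, each of which strictly increases $f$. Let $\Lambda(n)$ be the largest number of moves in an ascent on a graph with at most $n$ vertices.

Put
$$\rho(d)=\frac1d-\frac1{d+1},\qquad \tau(d)=\rho(d-1)-\rho(d)=\frac1{d-1}-\frac2d+\frac1{d+1}=\frac2{d^3-d}.$$
For $u\notin S$ we have
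$$f(S\cup\{u\})-f(S)=\frac1{1+|N(u)\cap S|}-\sum_{w\in N(u)\cap S}\rho(\ell_S(w)).\tag{2}$$
For a multiset $B$ of positive integers let $\rho(B)=\sum_{d\in B}\rho(d)$. Sizes, unions and inclusions of multisets count multiplicities. We call $B$ *balanced* if $\rho(B)=1/(1+|B|)$. By (2), adding a vertex leaves $f$ unchanged exactly when the loads of its neighbors form a balanced multiset.

An integer is *$y$-powersmooth* if every prime power dividing it is at most $y$. The rationals with $y$-powersmooth denominators form an additive group, denoted by $\mathbb Q_y$. We write $\pi$ for the prime counting function, and $a\ll b$ for $a=O(b)$. By the prime number theorem, both $\theta(t)=\sum_{p\le t}\log p$ and $\psi(t)=\log\operatorname{lcm}(1,\dots,\lfloor t\rfloor)$ are asymptotic to $t$.

## 3. Upper Bound

An ascent never repeats a value, so it suffices to count values.

**THEOREM 1.** *The sums of at most $n$ fractions from $\{1,\frac12,\dots,\frac1n\}$, with repetition allowed, take at most $\exp\big((2+o(1))\,n\log\log n/\log n\big)$ values. The same upper bound holds for $\Lambda(n)$.*

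*Proof.* Let $z=n/\log n$. The terms whose denominators have no prime factor above $z$ have a common denominator at most $n^{\pi(z)}$, and their sum is at most $n$. This sum therefore has $\exp(O(n/\log n))$ possible values.

Every other denominator is $mp$ for a unique prime $p>z$. The terms belonging to $p$ add up to $\sigma_p/p$, where $\sigma_p$ is a sum of fractions $1/m$ with $m\le n/p$. The integer parts of the $\sigma_p$ have total at most $n$, so they can be chosen in at most
$$\binom{n+\pi(n)}{\pi(n)}=\exp\left((1+o(1))\frac{n\log\log n}{\log n}\right)$$
ways. The fractional part of $\sigma_p$ has at most $e^{\psi(n/p)}$ values. For each fixed $\epsilon>0$, Mertens' theorem gives
$$\sum_{z<p\le n}\psi(n/p)\le(1+\epsilon)\sum_{z<p\le n}\frac np+O_\epsilon(\pi(n))=(1+\epsilon+o(1))\frac{n\log\log n}{\log n}.$$
Multiplying the three counts proves the theorem. □

## 4. Balanced Multisets

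In a long ascent almost every move has a very small gain, so the two parts of (2) must nearly cancel. We shall need balanced multisets that contain prescribed loads, some with high multiplicity. The first lemma removes large prime powers from a denominator using few terms $\rho(d)$.

**LEMMA 1.** *Let $X$ be a sufficiently large integer and let $x\in\mathbb Q_{X/\log^8X}$. There is a multiset $E$ of at most $X/\log X$ integers in $[X,3X]$ such that $x-\rho(E)\in\mathbb Q_{4X^{0.8}}$.*

*Proof.* Let $Z=X^{0.4}$. For an integer $d\in(X,2X]$, let $d^*$ be the least integer $\ge d$ with a prime factor in $(Z,2Z]$. Then $d^*-d<2Z$. Moreover $d^*$ is $4Z^2$-powersmooth, because $d^*\le3X<Z^3$ and $3X/Z<4Z^2$.

For $1\le h\le Z$, the integers $d$ with $d^*-d\ge h$ avoid $h$ residue classes modulo every prime $p\in(Z,2Z]$. By the large sieve (Montgomery, 1978), their number is at most
$$(X+4Z^2)\Big/\sum_{Z<p\le2Z}\frac h{p-h}\ll\frac{X\log X}h.$$
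Summing over $h$, and using monotonicity for $Z<h\le 2Z$, we obtain
$$\sum_{X<d\le2X}(d^*-d)\ll X\log^2X.\tag{3}$$

Let $\nu>4Z^2$ be a prime power exactly dividing the denominator of $x$, and put $M=X/\nu$. Then $\log^8X\le M\le X^{0.2}/4$. Consider the primes $m\in(M,2M]$ that do not divide $\nu$. Let $\mathcal M$ be the half of them, rounded up, for which $(m\nu)^*-m\nu$ is smallest. Thus $|\mathcal M|\ge M/(3\log M)$.

We claim that every residue modulo $\nu$ is a sum of $O(\log^3X)$ inverses $\bar m$ of elements of $\mathcal M$, with repetition allowed. The argument follows (Croot, 2001, Lemma 1). Let $\delta=1/(100\log X)$ and $0<h<\nu$. Suppose that $h\bar m\equiv t\pmod\nu$ with $|t|\le\delta\nu$. Then $mt=h+j\nu$ with $|j|\le2\delta M+1$. This integer is nonzero and has absolute value at most $X$, so it has at most $\log X/\log M$ prime factors in $\mathcal M$. The number of such $m$ is therefore at most
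$$(4\delta M+3)\frac{\log X}{\log M}\le\frac{|\mathcal M|}2.$$
Let $Y$ equal $0$ with probability $1/2$, and otherwise equal $\bar m$ for a uniformly random $m\in\mathcal M$. Then
$$\big|\mathbb E\,e^{2\pi ihY/\nu}\big|\le\frac1{|\mathcal M|}\sum_{m\in\mathcal M}|\cos(\pi h\bar m/\nu)|\le\frac{1+\cos\pi\delta}2\le1-\delta^2.$$
A sum of $\lceil\delta^{-2}\log X\rceil$ independent copies of $Y$ has all nontrivial Fourier coefficients smaller than $1/\nu$ in absolute value. It therefore takes every residue with positive probability, which proves the claim.

For each $\nu$, choose $O(\log^3X)$ primes $m_j\in\mathcal M$ with $\sum_j\bar m_j\equiv\nu x\pmod\nu$. Then the denominator of $x-\sum_j1/(m_j\nu)$ is coprime to $\nu$. For each $j$, put into $E$ all integers of the interval $[m_j\nu,(m_j\nu)^*)$. They contribute $1/(m_j\nu)-1/(m_j\nu)^*$ to $\rho(E)$. All the numbers $m_j$ and $(m_j\nu)^*$ are $4Z^2$-powersmooth, so $x-\rho(E)\in\mathbb Q_{4Z^2}$.

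By the choice of $\mathcal M$, each interval used for $\nu$ has length
$$\ll\log^{-7}X\sum_m\big((m\nu)^*-m\nu\big),$$
where $m$ runs over the primes in $(M,2M]$ not dividing $\nu$. A product $m\nu$ determines $\nu$, as its only exact prime power divisor above $\sqrt{2X}$. Hence (3) gives $|E|\ll X/\log^2X$. □

**LEMMA 2.** *There is a positive integer $Q$ with the following property. For every sufficiently large $q$ of the form $2^jQ$ there is an integer $r=(2+o(1))q$ such that*

*(a) $\rho(r)\in\mathbb Q_{q/\log^9q}$;*

*(b) every multiset $A$ of at most $q/100$ integers, each at least $q$, with $\rho(A)\in\mathbb Q_{q/\log^9q}$ extends to a balanced multiset of size $r$ by adding integers from $[q,7q]$.*

*Proof.* Fix a large integer constant $X_*$, and put $K=X_*!$ and $Q=K!$. Let $a=\lfloor(2q)^{1/4}\rfloor$ and $r=a^2(a+1)^2-1$. Both $r+1$ and $r=(a^2+a-1)(a^2+a+1)$ are $O(\sqrt q)$-powersmooth. This gives (a).

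For (b), let $X_0=q/Q$, and let $X_{i+1}$ be the largest power of two not exceeding $X_i^{0.9}$. Stop at the first index $s$ with $X_s<X_*$. Put $M_i=q/X_i$. Starting from $x_0=1/(r+1)-\rho(A)$, we construct rationals $x_i$ with
$$M_ix_i\in\mathbb Q_{X_i/\log^8X_i}.\tag{4}$$
For large $q$ this holds when $i=0$.

Given $x_i$ with $i<s$, apply Lemma 1 to $M_ix_i$ with $X=X_i$. Replace every element $d$ of the resulting multiset by the $M_i$ integers of $[M_id,M_i(d+1))$. This divides the sum of $\rho$ by $M_i$. It produces a multiset $E_i$ in $[q,4q]$ of size at most $q/\log X_i$. Set $x_{i+1}=x_i-\rho(E_i)$. Then $M_ix_{i+1}\in\mathbb Q_{4X_i^{0.8}}$. Since $M_i$ divides $M_{i+1}$ and $X_*$ is large, (4) holds for $i+1$.

The $E_i$ have total size at most $10q/\log X_*\le q/100$. As $\rho(d)<q^{-2}$ for $d\ge q$, it follows that $0.47\le qx_s\le0.51$. By (4), $qx_s=c/K$ for an integer $c$. Since $K-c$ divides $Q$, the number $b=qK/(K-c)$ is an integer. It satisfies
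$$\frac1q-\frac1b=x_s,\qquad 1.88q\le b\le2.05q.$$
Hence the union of $A$, the $E_i$ and $\{q,\dots,b-1\}$ has $\rho$-sum exactly $1/(r+1)$. Its size falls short of $r$ by an amount between $0.9q$ and $1.2q$.

It remains to correct the size. Replacing $d$ by $m$ copies of each of $md,\dots,md+m-1$ preserves the $\rho$-sum and adds $m^2-1$ elements. Write the shortfall as $3i+8j$ with integers $i,j\ge0$. Then $i+j\le0.4q<b-q$. Apply the replacement with $m=2$ to $i$ of the integers $q,\dots,b-1$, and with $m=3$ to $j$ others. The result is balanced, and all added elements lie in $[q,7q]$. □

Next we choose the loads that will generate many different values. Let $D$ be a large integer, and put
$$y=D/\log^{11}D,\qquad\lambda=\log\log D.$$
Call an integer $d\in(D/4,D]$ *admissible* if $d-1$ and $d+1$ are both $y$-powersmooth. Such a $d$ may itself have a large prime factor, which then appears in the denominator of $\tau(d)$. That factor cancels in
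$$\rho(d-1)+\rho(d)=\frac1{d-1}-\frac1{d+1}\in\mathbb Q_y.\tag{5}$$
For a list $d_1,\dots,d_R$ of admissible integers, with repetition allowed, define
$$W(a)=\sum_{i=1}^R\tau(d_i)a_i,\qquad a\in\{-1,1\}^R.$$

**LEMMA 3.** *As $D\to\infty$, there are lists of admissible integers of each of the following kinds:*

*(a) $R\ll D/\lambda^4$, and $W$ takes $\exp\big((2+o(1))D\lambda/\log D\big)$ values;*

*(b) $R\sim D/(2\log D)$, and $W$ takes $2^R$ values.*

*Proof.* Let $T=\lfloor\log D/\lambda^4\rfloor$. For $1\le t\le T$, let $P_t$ be the set of primes in $(D/(t+1),D/t]$. The prime number theorem with its classical error term gives, uniformly in $t$,
$$|P_t|\sim\frac D{t(t+1)\log D}.$$
Call $p\in P_t$ *good* if $mp-1$ and $mp+1$ are $y$-powersmooth for all $1\le m\le t$. We first show that almost all primes in each $P_t$ are good.

We use the standard upper bound sieve (Halberstam and Richert, 1974, Chapter 2). If $e=|a_1a_2(a_1b_2-a_2b_1)|\ne0$, then $a_1u+b_1$ and $a_2u+b_2$ are both prime for $O\big((e/\varphi(e))^2U/\log^2U\big)$ integers $u$ in an interval of length $U\ge2$. Here $\varphi$ is Euler's function.

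Suppose that $mp\pm1=m'p'$ with a prime $p'>y$. Then $m'\le2\log^{11}D$ and $\gcd(m,m')=1$. For fixed $m$, $m'$ and sign, the solutions have the form $(p,p')=(m'u+b,\,mu+b')$ with $|mb-m'b'|=1$. The parameter $u$ lies in an interval of length $D/(t(t+1)m')\ge\sqrt D$. We have $e=mm'$ and $e/\varphi(e)\ll\lambda$. The number of primes of $P_t$ lost in this way is therefore
$$\ll\sum_{m\le t}\sum_{m'}\frac{\lambda^2D}{t^2m'\log^2D}\ll\frac{t\lambda^3}{\log D}|P_t|\le\frac{|P_t|}\lambda.$$
Only $O(\sqrt D\log^{11}D)$ integers up to $D+1$ are divisible by a higher power of a prime that exceeds $y$. These cause a negligible further loss.

For (a), consider a good $p\in P_t$. Let $m_1$ be the power of two in $(t/2,t]$. For each odd prime $l\le t$, let $m_l$ be the number of the form $2^jl$ in $(t/2,t]$. Put into the list $T$ copies of $m_1p$ and $l-1$ copies of each $m_lp$. These integers are admissible, and
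$$R\le\sum_{t\le T}|P_t|(T+t^2)\ll TD/\log D\le D/\lambda^4.$$

We claim that $W(a)$ determines the number of plus signs among the copies of each integer. Suppose that
$$\sum_{p,l}c_{p,l}\,\tau(m_lp)=0$$
for integers with $|c_{p,1}|\le T$ and $|c_{p,l}|<l$ when $l>1$. A good prime $p$ exceeds $y$, so it divides no number $d\pm1$ with $d$ admissible. It also divides no list entry that belongs to another prime. Hence $p$ divides the numerator of $\sum_lc_{p,l}/m_l$. This numerator has absolute value at most $2Te^{\psi(T)}<p$, so the sum is zero. An odd prime $l$ divides only the denominator $m_l$, and so $c_{p,l}=0$. Then $c_{p,1}=0$ as well, and the claim follows.

The logarithm of the number of values of $W$ is thus
$$(1+o(1))\frac D{\log D}\sum_{t\le T}\frac{\log T+\theta(t)+O(1)}{t(t+1)}=(2+o(1))\frac{D\log T}{\log D}.$$
Since $\log T\sim\lambda$, this proves (a). For (b), take each good prime of $P_1$ once and apply the same argument. □

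## 5. Longest Ascents

We now turn certain quadratic functions of $s\in\{-1,1\}^k$ into graphs. A *flip* changes one coordinate of $s$. A *form* is a function $c+\sum_i\epsilon_is_i$ with $c\in\mathbb Z$ and $\epsilon_i\in\{-1,0,1\}$. Constant forms are allowed.

**LEMMA 4.** *Let*
$$H(s)=\sum_{e=1}^m\tau(d(e))\,L_e(s)L'_e(s),$$
*where $L_e$ and $L'_e$ are forms with no common variable. Let $s^0,\dots,s^J$ be obtained by successive flips that strictly increase $H$. Suppose that every form takes a value in $\{-1,1\}$ at every $s^j$. Suppose also that a balanced multiset $B$ of integers in $[k+1,D]$ contains $\bigcup_e\{d(e)-1,d(e)\}$. Then some graph on $D+2k+4m+|B|$ vertices has an ascent of length $2J$.*

*Proof.* The graph has three kinds of vertices: *movers* $u_i^+,u_i^-$ for $1\le i\le k$, *sensors*, and $D$ *padding* vertices. Every edge joins a sensor to a mover or to a padding vertex. Let $S(s)$ consist of all sensors, all padding vertices, and the movers $u_i^{s_i}$. We set the load of a sensor by joining it to a suitable number of padding vertices. All loads required below lie in $[k+1,D+1]$, so this is possible.

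For each term $e$ and each sign $\sigma$, create two sensors. Join both to $u_i^{\sigma\epsilon_i}$ for every variable $s_i$ of the term, where $\epsilon_i$ is its coefficient in $L_e+L'_e$. The number of movers of $S(s)$ adjacent to such a sensor is a constant plus $\sigma(L_e(s)+L'_e(s))/2$. We can therefore make its load in $S(s)$ equal to
$$d(e)+\sigma\big(L_e(s)+L'_e(s)\big)/2.\tag{6}$$

Assign to each term $e$ its two elements $d(e)-1,d(e)$ of $B$. For every $\beta\in B$ create one more sensor. Join it to both $u_i^+$ and $u_i^-$ for all $i$, except when $\beta$ is assigned to a term containing $s_i$. Its load in $S(s)$ does not depend on $s$, and we make it $\beta+1$. Every mover now has exactly $|B|$ neighbors.

Let $s,s'$ be consecutive vectors of the sequence, taken in either order, and differing in coordinate $i$. Put $u=u_i^{s_i}$ and $S^\circ=S(s)\cap S(s')=S(s)\setminus\{u\}$.

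Suppose that $s_i$ occurs in the term $e$, say in $L_e$ with coefficient $\epsilon_i$. The flip changes $L_e$ by $-2\epsilon_is_i$, and both values are $\pm1$. Hence $L_e(s)=\epsilon_is_i$, which is the sign $\sigma$ of the two sensors of $e$ adjacent to $u$. By (6), their load in $S^\circ$ is $d(e)$ if $L_e(s)L'_e(s)=1$, and $d(e)-1$ otherwise. Their joint contribution to the sum in (2) is
$$\rho(d(e)-1)+\rho(d(e))-\tau(d(e))L_e(s)L'_e(s).$$
The loads in $S^\circ$ of the other neighbors of $u$ are the elements of $B$ not assigned to terms containing $s_i$. Since $B$ is balanced, (2) gives
$$f(S(s))-f(S^\circ)=\sum_{e\text{ containing }s_i}\tau(d(e))L_e(s)L'_e(s)=\frac{H(s)-H(s')}2.$$
The same identity holds with $s$ and $s'$ exchanged. Each flip is therefore realized by a deletion followed by an addition, and each of these two moves gains half of the increase in $H$. □

We need one more piece of notation. For real numbers $v_1<\dots<v_N$ and $1\le j<N$, put
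$$\gamma(j)=\min_i\,(v_{i+j}-v_i).\tag{7}$$
Then $\gamma(tj)\ge t\gamma(j)$ for positive integers $t$ with $tj<N$.

**THEOREM 2.** *As $n\to\infty$,*
$$\Lambda(n)=\exp\left((2+o(1))\frac{n\log\log n}{\log n}\right).$$

*Proof.* By Theorem 1, only the lower bound remains. Let $D=\lfloor n-4n/\log\log n\rfloor$ and take the list of Lemma 3(a). The coordinate sum of a vector in $\{-1,1\}^R$ has $R+1$ possible values. Hence there are
$$N=\exp\big((2+o(1))D\lambda/\log D\big)$$
vectors $\omega^1,\dots,\omega^N$ with a common coordinate sum $\kappa$ whose values $v_j=W(\omega^j)$ are strictly increasing.

Choose $j_0$ with $\eta:=v_{j_0+1}-v_{j_0}=\gamma(1)$. Choose $j_1$ with $v_{j_1+6R}-v_{j_1}=\gamma(6R)$, and put $\mu(t)=v_{j_1+3t}-v_{j_1}$ for $0\le t\le2R$. Then
$$\mu(0)=0,\qquad\mu(t+1)-\mu(t)\ge3\eta,\qquad\mu(2R)=\gamma(6R).\tag{8}$$

*The function $H$.* We use $k=4R+1$ variables: two registers $a,b\in\{-1,1\}^R$, a switch $\zeta$, and a clock $c_1,\dots,c_{2R}$. The clock shows time $t$ when exactly its first $t$ variables equal $1$. Only such clock states will occur. Every function $\phi(t)$ with values $\pm1$ is represented on these states by the form
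$$\phi(0)+\sum_{j=1}^{2R}\frac{\phi(j)-\phi(j-1)}2\,(1+c_j).$$
Let $h$ be the form $1-2\kappa+\sum_i(a_i+b_i)$, and define
$$H=(1+\zeta)W(a)+(1-\zeta)W(b)+\zeta\mu(t)+\eta(-1)^th.$$
This has the shape required in Lemma 4, with $m=8R$. Indeed, $\tau(d_i)$ multiplies the eight products
$$a_i\cdot1,\quad a_i\cdot\zeta,\quad b_i\cdot1,\quad b_i\cdot(-\zeta),\quad\zeta\cdot\omega_i^{j_1+3t},\quad\zeta\cdot(-\omega_i^{j_1}),\quad h\cdot(-1)^t\omega_i^{j_0+1},\quad h\cdot(-1)^{t+1}\omega_i^{j_0}.$$

*The flips.* Suppose that $\zeta=1$, $t=0$ and $a=\omega^j$, and that $b$ has coordinate sum $\kappa$. Then $h=1$. Let $j'=j+6R+1\le N$. While $\zeta=1$ we have
$$H=2W(a)+\mu(t)+\eta(-1)^th.$$
The vectors $b$ and $\omega^{j'}$ have equal coordinate sums. So $b$ can be turned into $\omega^{j'}$ by at most $R$ flips that go alternately from $1$ to $-1$ and from $-1$ to $1$.

Advance the clock from $0$ to $2R$, and make the $t$-th of these flips, if there is one, on reaching time $t$. Then $h$ stays in $\{-1,1\}$ and ends at $1$. By (8), each clock flip gains at least $3\eta-2\eta>0$. Each register flip changes $(-1)^th$ from $-1$ to $1$ and gains $2\eta$. At time $2R$ flip $\zeta$. This gains
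$$2(v_{j'}-v_j)-2\gamma(6R)>0.$$

Now $H=2W(b)-\mu(t)+\eta(-1)^th$. Run the clock back to $0$, and in the same way turn $a$ into $\omega^{j'+6R+1}$. All these flips increase $H$. At time $0$, flipping $\zeta$ gains $2(W(a)-W(b))>0$. We are back in the initial situation with a larger index. Starting from $a=b=\omega^1$, we obtain at least $\lfloor(N-1)/(6R+1)\rfloor$ improving flips.

*The graph.* Choose $q\in(D/(2\lambda),D/\lambda]$ of the form required by Lemma 2. Let $A$ consist of eight copies of $\{d_i-1,d_i\}$ for each $i$. For large $n$ we have $|A|=16R\le q/100$, and all elements of $A$ are at least $q$. By (5), $\rho(A)\in\mathbb Q_y\subseteq\mathbb Q_{q/\log^9q}$.

Lemma 2 gives a balanced multiset $B\supseteq A$ of size $(2+o(1))q$, with elements in $[q,D]\subseteq[k+1,D]$. The graph of Lemma 4 has at most $D+3D/\lambda\le n$ vertices. Since $D\sim n$, the theorem follows. □

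The sets visited by this ascent induce graphs with distinct Caro–Wei bounds. Together with Theorem 1, this gives the following count.

**COROLLARY 1.** *The Caro–Wei bound takes $\exp\big((2+o(1))\,n\log\log n/\log n\big)$ distinct values on graphs with at most $n$ vertices.* □

## 6. First and Best Improvement

By *first improvement* we mean that the vertices have a fixed order, and that each step moves the earliest vertex whose move increases $f$. The graph of Lemma 4 has improving moves other than the intended ones, so this rule needs a different construction.

**THEOREM 3.** *There is a constant $c>0$ such that, for every sufficiently large $n$, first improvement makes at least $2^{c\sqrt n}$ moves for some graph on $n$ vertices, some order and some starting set.*

*Proof.* Take the list of Lemma 3(b), and let $v_1<\dots<v_N$ be the $N=2^R$ values of $W$. Let $K=\lfloor R/6\rfloor$, so that $6^K\le\sqrt N$. With $\gamma$ as in (7), put $\eta_i=\gamma(6^i)$ for $1\le i\le K$. Then $\eta_{i+1}\ge6\eta_i$. Since $v_N-v_1\le1$, we also have $\eta_K\ll N^{-1/2}$. Each $\eta_i$ is a sum of $2R$ numbers $\pm\tau(d_j)$.

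*A quadratic function.* We use a cascade of the kind familiar from weighted local search. Take $k=3K+1$ variables with values $\pm1$, in the order $a_1,b_1,c_1,\dots,a_K,b_K,c_K,a_{K+1}$, and let
$$H=\sum_{i=1}^K\eta_i\big[a_i(a_{i+1}-b_i+c_i)+2a_{i+1}(b_i+c_i)\big].$$
Flipping $b_i$ or $c_i$ increases $H$ exactly when that variable differs from $a_{i+1}$. For $i\le K$, flipping $a_i$ increases $H$ exactly when $a_i$ differs from the sign of the odd number $a_{i+1}-b_i+c_i$. This is because the preceding summand, if there is one, contributes at most $5\eta_{i-1}<\eta_i$ to the coefficient of $a_i$.

Suppose that the first $3i$ variables equal $\sigma$ and that $a_{i+1}=-\sigma$. Then first improvement turns all of them into $-\sigma$, using at least $3^i$ flips, before it touches a later variable. Indeed, by induction, it flips $a_i,b_i,a_i,c_i,a_i$ in this order and reverses the first $3(i-1)$ variables after each flip of $a_i$. So a suitable start gives at least $3^K$ flips.

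Rename the variables $s_1,\dots,s_k$ in the same order, and expand $H$ into terms $\epsilon\tau(d)s_is_j$ with $\epsilon=\pm1$ and $d$ admissible. For every pair $i<j$ add the two cancelling terms $\pm\tau(d_1)s_is_j$. Each variable then occurs in at most $16R+2k\le18R$ terms. The coefficient $F_i(s)$ of $s_i$ in $H$ satisfies
$$|F_i(s)|\le8\eta_K<\tau(d_1).\tag{9}$$

*The graph.* Choose $q\in[4000R,8000R)$ and $r$ as in Lemma 2. Let $A_i$ consist of $k-1$ copies of $r$, together with $\{d-1,d\}$ for each term containing $s_i$. Then $|A_i|\le37R\le q/100$. By (5) and Lemma 2, $A_i$ extends to a balanced multiset $B_i$ of size $r$ with elements in $[q,D]$.

This time the $2k$ movers $u_i^\pm$ form a clique. For each term $\epsilon\tau(d)s_is_j$ and each sign $\sigma$, create two sensors adjacent to $u_i^\sigma$ and $u_j^{\epsilon\sigma}$, with load $d-1$ when both movers are absent. We call these two movers *partners* for the term. For each $\beta\in B_i\setminus A_i$ and each $\sigma$, create a sensor whose only adjacent mover is $u_i^\sigma$, with load $\beta$ when that mover is absent. Loads are set with $D$ padding vertices as before. The number of vertices is at most $2k(r+1)+D=O(R^2)$.

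Consider sets consisting of all sensors, all padding vertices and a set $U$ of movers. Each mover has $t=r-k+1$ adjacent sensors, so the movers contribute $|U|/(t+|U|)$ to $f$. As $B_i$ is balanced, $\rho(B_i)-(k-1)\rho(r)=t\rho(r)$. The gain from adding $u_i^\sigma\notin U$ is therefore
$$t\big(\rho(t+|U|)-\rho(r)\big)+\sum_{\text{terms containing }s_i}\pm\tau(d),\tag{10}$$
where the sign is plus exactly when the partner of $u_i^\sigma$ lies in $U$.

The sum in (10) is $O(R/D^3)=o(r^{-2})$. The first part is zero when $|U|=k-1$. It is asymptotic to $2r^{-2}$ when $|U|=k-2$, and to $-2r^{-2}$ when $|U|=k$. Hence no improving move takes the number of movers from $k-1$ to $k-2$, or from $k$ to $k+1$.

Let $U(s)=\{u_j^{s_j}:1\le j\le k\}$ and $U_i(s)=U(s)\setminus\{u_i^{s_i}\}$. At $U=U_i(s)$, expression (10) equals $\sigma F_i(s)$. So the improving moves of movers at $U(s)$ are exactly the deletions of those $u_i^{s_i}$ for which flipping $s_i$ increases $H$. After such a deletion, adding $u_i^{-s_i}$ is improving and restoring $u_i^{s_i}$ is not.

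It remains to consider adding $u_j^{-s_j}$ to $U_i(s)$, where $j\ne i$. Compare this with adding the same mover to $U_j(s)$. In (10), no sign changes from minus to plus. The sign of one of the two cancelling terms for $\{i,j\}$ changes from plus to minus. By (9), the gain is at most $|F_j(s)|-2\tau(d_1)<0$.

Order the vertices as $u_1^+,u_1^-,\dots,u_k^+,u_k^-$, followed by all others. First improvement on the graph then reproduces each flip of first improvement on $H$ by two moves. It does not move a sensor or a padding vertex before those flips are exhausted. Given $n$, choose $D$ so that $R$ is asymptotic to a sufficiently small constant times $\sqrt n$, and add isolated vertices at the end of the order. There are at least $3^K\ge2^{c\sqrt n}$ moves. □

*Best improvement* takes a move of largest positive gain. Its analysis rests on the classical observation that deleting a vertex of maximum degree from a graph with an edge does not decrease the Caro–Wei bound (Griggs, 1983).

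**THEOREM 4.** *If all degrees of $G$ are at most $\Delta$, where $\Delta\ge2$, then best improvement stops after at most $\alpha(G)\Delta^3+1$ moves from every starting set.*

*Proof.* Suppose that the subgraph induced by $S$ has a component that is not regular. Among the vertices of largest load $\ell$ in that component, some $v$ has a neighbor of smaller load. Then $\ell\ge3$, and by (2) deleting $v$ gains at least
$$(\ell-2)\rho(\ell-1)+\rho(\ell-2)-\frac1\ell=\tau(\ell-1)\ge\frac2{\Delta^3}.$$

Suppose instead that all components are regular. Then no deletion is improving, so an improving move adds a vertex $u$. If $u$ has no neighbor in $S$, the gain is $1$. Otherwise let $C$ be the new component containing $u$. Each component of $C-u$ is regular and contains a neighbor of $u$. If $C$ were regular, then $u$ would be adjacent to all of $C-u$. Then $C$ would be complete and the gain would be zero. So $C$ is not regular, and the first case applies at the next step.

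Thus any two consecutive moves gain at least $2/\Delta^3$ in total. Since $0\le f\le\alpha(G)$, the bound follows. □

## 7. Modified Formulation

On binary vectors, the modified objective of Balasundaram and Butenko (2006) is $g(S)=f(S)-e(S)$, where $e(S)$ is the number of edges inside $S$. For comparison we record an easy bound.

**THEOREM 5.** *On a graph with $n$ vertices, every sequence of moves that strictly increase $g$ has length at most $2n$.*

*Proof.* By (2), adding a vertex with no neighbor in $S$ increases $g$ by $1$, and adding any other vertex decreases $g$ by at least $1/2$. So an improving move either adds a vertex with no neighbor in $S$ or deletes a vertex that has one. A vertex that has been added stays isolated in the current set and is never deleted. Each vertex therefore moves at most twice. □

## 8. Conclusion

The longest ascent for formulation (1) has length $\exp\big((2+o(1))\,n\log\log n/\log n\big)$. On the logarithmic scale, a single ascent in a single graph can be as long as the list of all values that the Caro–Wei bound takes on graphs of that size. The modified formulation removes such ascents along with the spurious local maxima. For the original formulation, best improvement avoids them.

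For first improvement with a fixed order, we have not determined the worst case. Its logarithm lies between $c\sqrt n$ and $(2+o(1))\,n\log\log n/\log n$. Theorem 3 also does not cover the variant in which each scan resumes where the previous one stopped.
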